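# Recalibrating conformal predictors from unlabeled softmax outputs takes superpolynomially many examples in a noisy spurious-feature model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal predictors lose coverage under distribution shift, and several methods aim to restore it from the classifier's outputs on unlabeled target examples. Yilmaz and Heckel showed that this succeeds in a noise-free model with two classes and one binary spurious feature. We determine how far such a guarantee extends when there are $L$ classes, the logits carry Gaussian noise, and the spurious contribution is arbitrary but bounded, so that it cannot change the prediction on its own. For fixed model parameters and $L\to\infty$, the number of softmax outputs that is necessary and sufficient for a vanishing worst-case coverage gap is $L^{(\kappa^*+o(1))\log\log L}$, with an explicit constant $\kappa^*$. Below a smaller threshold of the same form, every output-based rule that keeps coverage on all targets produces, on some target, sets nearly as large as those of worst-case calibration. For two classes, the minimax coverage gap decays more slowly than any power of the sample size, and we determine its exponent.

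## 1 Introduction

Suppose that a black-box classifier with $L$ classes is deployed on a new distribution. We want prediction sets that contain the label with probability $1-\alpha$. Given labeled examples from the new distribution, conformal calibration reaches this coverage up to an error $\epsilon$ with $O(\epsilon^{-2})$ examples, whatever the number of classes.

Often only unlabeled examples are available. Yilmaz and Heckel [YH22] proposed Quantile Thresholded Confidence (QTC), which recalibrates from the softmax outputs on those examples and performs well on shifts of ImageNet. They also analyzed a binary model with one invariant and one spurious feature. There, a variant of QTC attains the desired coverage asymptotically and estimates the required calibration level at rate $n^{-1/2}$.

The experiments have up to a thousand classes, while the analysis has two classes and a one-parameter shift. We ask whether any method has a comparable guarantee for many classes and general spurious features. In a noisy version of the model, recalibration remains possible, but no method achieves it with polynomially many examples.

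**Organization and contributions.** Sections 2 and 3 introduce the model, in which the logits are the sum of an invariant term, a bounded spurious term, and Gaussian noise. Section 4 describes a recalibration method. Section 5 states three results, for fixed model parameters and methods that see only the classifier's outputs:

- The worst-case coverage gap can be made to vanish with $L^{\kappa\log\log L}$ examples if $\kappa>\kappa^*$, and cannot if $\kappa<\kappa^*$.
- For $\kappa$ below a smaller constant, a change of the true-class logit across almost its whole allowed range can go undetected. This forces large sets for every prediction rule that is valid on the whole model.
- For two classes, the minimax coverage gap is $\rho^{(1/2+o(1))\log n/\log\log n}$, with an explicit $\rho<1$.

The proofs are in the appendix.

**Related work.** The binary model is from [NAN21], and [Gar+22] used it to study accuracy prediction. Other label-free methods rescale the scores [Kas+25] or calibrate on pseudo-labels. Siahkali et al. [SVG26] analyze pseudo-calibration under bounded label-conditional shifts, and their coverage bound has a deficit that does not vanish with $n$. Mazuelas [Maz25] calibrates on unlabeled data without a shift and notes that his guarantees deteriorate with the number of classes. Worst-case calibration [Cau+20; Gen+22] needs no target data, but enlarges the sets.

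Impossibility results for unlabeled data typically exhibit two targets with identical observable distributions [Ben+10; Gar+22; Dou26; Han+26]. Such arguments show that assumptions are needed, but do not give a sample size once the assumptions make the threshold identifiable. The sample-size lower bounds of [Han+26; Isa+26] count labeled examples. We are not aware of an earlier superpolynomial lower bound on the number of unlabeled examples in an identifiable recalibration problem.

Our proofs use the pairing of moment matching with unbiased polynomial estimators from [LNS99; CL11; WY20]. They also use weighted potential theory [ST97]; for the unweighted approximation of a step on two intervals, see [EY11] and the work of Fuchs discussed there.

The closest statistical result is by Aragam and Tai [AT22]. They show that learning the components of a one-dimensional mixture of two Gaussian-smoothed laws on separated intervals takes $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ samples. A random coordinate of our logit vector is such a mixture, with one weight equal to $1/L$, which suggests the order of our threshold. This does not yield our lower bound, because a method sees the whole vector, whose coordinates are dependent and contain exactly one true class. The new ingredients here are a construction that matches the joint law of all $L$ logits, and the exact constant.

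## 2 Background on conformal prediction

A classifier computes logits $z\in\mathbb R^L$ and outputs $\pi=\mathrm{softmax}(z)$. Thresholded Prediction Sets (TPS) [SLW19], the predictor analyzed in [YH22], are
$$\mathcal C(\pi,\tau)=\{j:\pi_j\ge 1-\tau\},\qquad \tau\in[0,1].$$
The miscoverage on a distribution $\mathcal Q$ is $\mathrm{mis}_{\mathcal Q}(\tau)=\mathbb P_{\mathcal Q}[y\notin\mathcal C(\pi,\tau)]$, and the *coverage gap* is $|\mathrm{mis}_{\mathcal Q}(\tau)-\alpha|$.

Throughout, $N$ is a standard normal variable with distribution function $\Phi$, and $\bar\Phi=1-\Phi$. For a vector $x$, we write $\bar x$ for the average of its entries.

## 3 Distribution shift model and problem statement

Fix $\alpha\in(0,1)$, $\sigma>0$, and $0<2b<\gamma\le c$. The label $y$ is uniform on $\{1,\dots,L\}$, and the logits are
$$z=\theta+\sigma G,\qquad \theta=Ae_y+S. \tag{1}$$
The three terms are as follows.

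- The invariant term $A\sim U[\gamma,c]$ is independent of $y$. It is constant if $\gamma=c$.
- The spurious term $S\in\mathbb R^L$ has an arbitrary law given $(y,A)$, subject to $\max_j|S_j-\bar S|\le b$. We center $S$ because the softmax ignores a common offset.
- The noise $G\sim\mathcal N(0,I_L)$ is independent of $(y,A,S)$.

Let $\mathfrak Q_L$ be the set of these distributions. A distribution shift changes only the law of $S$.

The model of [YH22] has the form (1) with $L=2$, $\sigma=0$, and a two-valued spurious term independent of $A$. There, errors come from a strong spurious feature. Here they come from the noise, since $2b<\gamma$ implies that $\theta$ is largest at the label. Increasing $b$ enlarges $\mathfrak Q_L$, so our lower bounds persist for stronger spurious features.

**Problem statement.** A *black-box method* computes a threshold $\hat\tau$ from the softmax outputs on $n$ independent target examples. It may be randomized, and it may know the model parameters and the entire labeled source distribution. QTC and the regression baselines of [YH22] are of this form. We study the minimax coverage gap
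$$R(n,L)=\inf_{\hat\tau}\ \sup_{\mathcal Q\in\mathfrak Q_L}\mathbb E\,|\mathrm{mis}_{\mathcal Q}(\hat\tau)-\alpha|.$$
The restriction to outputs matters: the invariant term $Ae_y$, if observed separately, would reveal the label.

## 4 Method

The method below attains the upper bound. It replaces the unobserved indicator of the true class by a polynomial in the noise-free logits, which can be estimated without bias. Its parameters are a number $b'$ slightly larger than $b$ and a degree $k$ of order $\log L$, both chosen in Appendix B.

**Step 1, decomposition of the log-odds.** For each class $j$, compute
$$v_j=z_j-\frac1{L-1}\sum_{i\ne j}z_i,\qquad W_j=v_j-\log\frac{\pi_j}{1-\pi_j}.$$
Both are functions of $\pi$. Given $(y,\theta)$, the variable $v_j$ is Gaussian with mean $\mu_j=\frac L{L-1}(\theta_j-\bar\theta)$ and variance $\sigma_L^2=\frac{L}{L-1}\sigma^2$. It is conditionally independent of $W_j$, which depends only on differences between the other logits. Hence the miscoverage at $\tau=1/(1+e^t)$ is
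$$F(t)=\mathbb E\,\Phi\big((t+W_y-\mu_y)/\sigma_L\big). \tag{2}$$

**Step 2, estimation of the miscoverage.** Take a polynomial $p$ of degree at most $k$ that is $o(1/L)$ on $[-b',b']$ and $1+o(1)$ on $[\gamma-b',c+b']$. Let $B_0,\dots,B_m$ be the Bernstein basis of degree $m=\lceil\sqrt{\log L}\rceil$ on $[-b',c+b']$, with equispaced nodes $x_0,\dots,x_m$. Let $H_i$ be the polynomial with $\mathbb EH_i(\mu+\sigma_LN)=p(\mu)B_i(\mu)$ for all $\mu$. Define $\hat F(t)$ as the sample average of
$$f_t(\pi)=\sum_{j=1}^L\sum_{i=0}^m\Phi\big((t+W_j-x_i)/\sigma_L\big)\,H_i(v_j). \tag{3}$$

**Step 3, choice of the threshold.** Let $\hat t$ minimize $|\hat F(t)-\alpha|$ over the multiples of $1/L$ in $[-L,L]$. Return $\hat\tau=1/(1+e^{\hat t})$.

## 5 Theoretical results

For $0<b<\ell<r$, define
$$J(b,\ell,r)=\int_b^\ell\sqrt{\frac{\ell-x}{(r-x)(x^2-b^2)}}\,dx,$$
and set
$$\kappa^*=\frac1{J(b,\gamma-b,c+b)},\qquad \kappa_0=\frac1{\operatorname{arccosh}((c+b)/b)}<\kappa^*.$$
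In Theorems 1 and 2, the parameters $\alpha,\sigma,b,\gamma,c$ are fixed, $L\to\infty$, and $n=n_L$ satisfies
$$\frac{\log n}{\log L\,\log\log L}\to\kappa\in[0,\infty].$$
Every polynomial sample size corresponds to $\kappa=0$.

**Theorem 1.** *In the model (1):*

*(a) If $\kappa<\kappa^*$, then $\liminf R(n,L)>0$.*

*(b) If $\kappa>\kappa^*$, then $R(n,L)\to0$, and the method of Section 4 achieves this.*

The threshold depends on neither $\alpha$ nor $\sigma$. It arises as follows. Each of the $L-1$ wrong classes must contribute $o(1/L)$ to the estimate (3), which requires degree about $\kappa^*\log L$. Estimating a polynomial of degree $k$ through Gaussian noise costs about $k!$ examples. Part (a) shows that using the logits jointly does not improve this exponent.

**Accurate classifiers.** With fixed parameters, the top-1 accuracy in (1) tends to zero as $L$ grows. This is not the cause of the lower bound. Fix $\eta\in(\alpha,1)$, and suppose that an example follows (1) with probability $\eta$ and otherwise has the output $\pi=e_y$. The accuracy is then at least $1-\eta$, and the coverage gap is $\eta\,|\mathrm{mis}_{\mathcal Q}(\tau)-\alpha/\eta|$. The one-hot outputs can be discarded, and they can be simulated without knowing $\mathcal Q$. Theorem 1 therefore holds for this model with the same $\kappa^*$.

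The next result gives an explicit loss and applies to arbitrary prediction sets. Let $\Psi$ be the distribution function of $A+\sigma N$, and let $q=\Psi^{-1}(\alpha)$.

**Theorem 2.** *Let $\kappa<\kappa_0$ and $s\in(0,b)$. For large $L$ there are $\mathcal Q^+,\mathcal Q^-\in\mathfrak Q_L$, both with $A$ independent of $(y,S)$, with the following properties.*

*(a) The total variation distance between the laws of $n+1$ independent logit vectors under $\mathcal Q^+$ and $\mathcal Q^-$ tends to zero.*

*(b) TPS calibrated exactly on $\mathcal Q^+$ has expected set size $(\bar\Phi(\frac{q+s}\sigma)+o(1))L$ on $\mathcal Q^+$, and coverage $1-\Psi(q+2s)+o(1)$ on $\mathcal Q^-$.*

*(c) Let $\hat{\mathcal C}$ be any randomized set-valued function of $n$ unlabeled target logit vectors and the test logits. If it has marginal coverage at least $1-\alpha-o(1)$ on the target $\mathcal Q^-$, then its expected size on the target $\mathcal Q^+$ is at least $(\bar\Phi(\frac{q-s}\sigma)-o(1))L$.*

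*(d) The rule $\{j:z_j-\bar z\ge q-b\}$, which uses no calibration data, has coverage at least $1-\alpha-o(1)$ uniformly on $\mathfrak Q_L$. Its expected size on $\mathcal Q^+$ is $(\bar\Phi(\frac{q-b}\sigma)+o(1))L$.*

One motivation for recalibration in [YH22] is to avoid the large sets of worst-case calibration on benign targets. Since $s$ can be arbitrarily close to $b$, parts (c) and (d) show that polynomially many examples cannot guarantee this benefit in our model. This holds even when $\mathcal Q^+$ is the source, so that no shift has occurred.

For example, take $\gamma=c=4$, $b=\sigma=1$, and $\alpha=0.1$. Then $\kappa_0\approx0.44$ and $\kappa^*\approx0.93$. For $s$ close to $1$, an undetectable shift lowers the limiting coverage from $0.90$ to about $0.24$. Guarding against it makes the sets on $\mathcal Q^+$ more than 400 times larger than those of exact calibration.

When $\gamma<c$, the proof of Theorem 1(a) lets $S$ depend on $A$. Theorem 2 does not, so the sample complexity remains $L^{\Theta(\log\log L)}$ under the independence assumed in [YH22].

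Finally, we return to two classes.

**Theorem 3.** *Let $L=2$ and $\rho=(c-\gamma+4b)/(c+\gamma)\in(0,1)$. As $n\to\infty$,*
$$R(n,2)=\rho^{\left(\frac12+o(1)\right)\frac{\log n}{\log\log n}}.$$
*If $A$ is required to be independent of $(y,S)$, the lower bound holds with $4b/(c+\gamma)$ in place of $\rho$.*

Thus no polynomial rate is possible for any fixed $\sigma>0$ and $b>0$, however small. This does not contradict [YH22], whose model has no noise and a two-valued spurious term.

## 6 Conclusion

In a noisy spurious-feature model, unlabeled softmax outputs determine the conformal threshold, but finding it takes $L^{(\kappa^*+o(1))\log\log L}$ examples in the worst case. A polynomial guarantee for QTC, or for any other black-box method, therefore needs more than a bound on the spurious term once Gaussian noise is present. The results are asymptotic and do not predict the sample size needed on a particular dataset. Which additional structure makes natural shifts easier remains open.

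## A Auxiliary results

We write $\|\cdot\|$ for the total variation norm of a signed measure and $\varphi$ for the density of $\sigma N$. Constants $C$ depend only on fixed parameters. A signed measure *annihilates* a function if it integrates it to zero.

The first lemma collects two standard Gaussian computations.

**Lemma 1.** *Fix $B>0$ and a compact interval $I$ of positive length.*

*(i) Let $P$ be a polynomial of degree at most $D$ with $|P|\le1$ on $I$. Then $H=\sum_j(-\sigma^2/2)^jP^{(2j)}/j!$ satisfies $\mathbb EH(\mu+\sigma N)=P(\mu)$. For $|\mu|\le B$, we have $\mathbb EH(\mu+\sigma N)^2\le C^{D+1}D!$, uniformly for bounded $\sigma$.*

*(ii) Let $\Delta$ be a signed measure and $\lambda$ a probability measure, both on $[-B,B]$. If $\Delta$ annihilates all polynomials of degree less than $D$, where $D\ge0$, then*
$$\int\frac{(\Delta*\varphi)^2}{\lambda*\varphi}\le\|\Delta\|^2\,\frac{C^{D+1}}{D!}.$$

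*Proof.* (i) Gaussian smoothing acts on polynomials as $\exp(\sigma^2\partial^2/2)$, which gives the mean. The Hermite expansion gives
$$\mathbb EH(\mu+\sigma N)^2=\sum_{j\le D}\sigma^{2j}P^{(j)}(\mu)^2/j!.$$
By Bernstein's growth inequality, $|P|\le C^D$ on the complex disc of radius $B+1$. Cauchy's estimate then gives $|P^{(j)}(\mu)|\le j!\,C^D$.

(ii) By convexity it suffices to treat $\lambda=\delta_x$. The integral is then
$$\iint e^{(u-x)(v-x)/\sigma^2}\Delta(du)\Delta(dv)=\sum_{j\ge D}\frac{\big(\int(u-x)^j\Delta(du)\big)^2}{\sigma^{2j}j!}\le\|\Delta\|^2\sum_{j\ge D}\frac{(2B/\sigma)^{2j}}{j!}.\qquad\square$$

The second lemma produces the constant. Its parameters are general, and we later apply it with perturbed values.

**Lemma 2.** *Let $0<b<\ell<r$, $E=[-b,b]\cup[\ell,r]$, $J=J(b,\ell,r)$, $\kappa>0$, and $k=\lceil\kappa\log L\rceil$. In each case below there is a $\delta>0$ such that the claim holds for large $L$.*

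*(i) If $\kappa J>1$, some polynomial $p$ of degree at most $k$ has $|p|\le L^{-1-\delta}$ on $[-b,b]$ and $|p-1|\le L^{-\delta}$ on $[\ell,r]$.*

*(ii) If $\kappa J<1$ and $X\subset(b,\ell)$ is compact, there are $k+1$ nodes in $E$ with the following property. For each probability measure $\lambda$ on $X$, there are signed measures $h$ on the nodes in $[-b,b]$ and $g$ on the nodes in $[\ell,r]$ such that $\lambda-g-h$ annihilates all polynomials of degree at most $k$, and*
$$\|h\|\le L^{1-\delta},\qquad\|g\|\le L^{-\delta}.$$

*(iii) If $\kappa\operatorname{arccosh}(r/b)<1$, the conclusion of (ii) holds with $X=[b,r]$ and $g=0$.*

*Proof.* Let $\Pi(\zeta)=(\zeta^2-b^2)(\zeta-\ell)(\zeta-r)$. For $\xi\in(b,\ell]$, let $f(\zeta)=(\zeta-\xi)/\sqrt{\Pi(\zeta)}$, using the branch that is analytic off $E$ and has $f\sim1/\zeta$ at infinity. Its boundary values on the interior of $E$, from above and below, are $\mp i|x-\xi|/\sqrt{|\Pi(x)|}$. By Cauchy's formula,
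$$f(\zeta)=\int\frac{\omega(dx)}{\zeta-x},\qquad \omega(dx)=\frac{|x-\xi|}{\pi\sqrt{|\Pi(x)|}}\,\mathbf 1_E(x)\,dx,$$
and $\omega$ is a probability measure.

The potential $U(\zeta)=\int\log|\zeta-x|\,\omega(dx)$ is continuous, because the $3/2$ power of the density is integrable. Its horizontal derivative off $E$ is $\operatorname{Re}f$. Hence $U$ is constant on each interval of $E$, and
$$U'(x)=\frac{\xi-x}{\sqrt{|\Pi(x)|}}\qquad\text{for }b<x<\ell.$$
In particular, $U(\ell)-U(b)$ is continuous in $\xi$ and equals $J$ at $\xi=\ell$.

(i) Choose $\xi<\ell$ with $\kappa(U(\ell)-U(b))>1$, and let $\Gamma$ be the circle with diameter $[\xi,r+1]$. For real $x\ge\xi$ we have $U(x)\ge U(\ell)$, strictly at $\xi$ and $r+1$. Also, $U$ strictly increases when moving vertically away from the real line. Thus $U\ge U(\ell)+3\epsilon$ on $\Gamma$ for some $\epsilon>0$.

Let $u_i$ be the $\frac{i+1/2}{k+1}$-quantile of $\omega$, and let $\Omega(\zeta)=\prod_{i=0}^k(\zeta-u_i)$. The empirical measure of the nodes converges weakly to $\omega$. For large $k$ this gives $|\Omega|\ge e^{k(U-\epsilon)}$ on $\Gamma$. It also gives $|\Omega|\le e^{k(U+\epsilon)}$ on $E$, by truncating the logarithm from below and applying Dini's theorem.

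Let $p$ interpolate $\mathbf 1_{[\ell,r]}$ at the nodes. By the residue theorem, for $x\in E$,
$$|\mathbf 1_{[\ell,r]}(x)-p(x)|=\left|\frac1{2\pi i}\oint_\Gamma\frac{\Omega(x)\,d\zeta}{\Omega(\zeta)(\zeta-x)}\right|\le Ce^{k(U(x)-U(\ell)-\epsilon)}.$$
This proves both bounds.

(ii) Take $\xi=\ell$, so that $U$ strictly increases on $[b,\ell]$. Choose weighted Fekete nodes $u_0,\dots,u_k\in E$, that is, maximizers of $\prod_{i<j}|u_i-u_j|\prod_ie^{-kU(u_i)}$. Let $p_i$ be their Lagrange polynomials. Replacing $u_i$ by $x$ cannot increase the product, so
$$|p_i(x)|\le e^{k(U(x)-U(u_i))}\qquad\text{for }x\in E.$$
The function $\log|p_i|-kU$ is subharmonic off $E$ and bounded above at infinity. By the maximum principle, the inequality holds for all $x$.

Let $h$ and $g$ be the restrictions of $\sum_i(\int p_i\,d\lambda)\delta_{u_i}$ to the two intervals. Lagrange interpolation gives the annihilation property, and
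$$\|h\|\le(k+1)e^{kJ},\qquad\|g\|\le(k+1)e^{-k(U(\ell)-\max_XU)}.$$

(iii) Use unweighted Fekete nodes on $[-b,b]$. Then $|p_i|\le1$ on that interval, and Chebyshev's growth inequality gives $|p_i|\le e^{k\operatorname{arccosh}(r/b)}$ on $[b,r]$. Define $h$ as in (ii). $\square$

The last lemma lets us perturb the true-class logit while keeping the law of $A$ exact.

**Lemma 3.** *Let $\nu$ be the law of a variable that is within $a$ of $A$ almost surely. Let $\nu'$ be a law on $[\gamma-a,c+a]$ at total variation distance at most $\eta$ from $\nu$. Then $T\sim\nu'$ can be coupled with $A\sim U[\gamma,c]$ so that $|T-A|\le a+(c-\gamma)\eta$.*

*Proof.* Couple by quantiles. The $v$-quantile of $\nu$ is within $a$ of $\gamma+(c-\gamma)v$. The $v$-quantile of $\nu'$ is at most the $(v+\eta)$-quantile of $\nu$ if $v<1-\eta$, and at most $c+a$ otherwise. In both cases it is at most $\gamma+(c-\gamma)(v+\eta)+a$. The lower bound is symmetric. $\square$

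## B Proof of Theorem 1

### B.1 The lower bound

We first construct two laws of $(y,\theta)$ whose logits are almost indistinguishable. We then place them in the model and show that they need different thresholds.

Choose $\kappa_1\in(\kappa,\kappa^*)$. By continuity of $J$, there are $b'\in(0,b)$ and $d\in(0,2b'/3)$ such that $\kappa_1J(b',\ell,r)<1$, where $\ell=\gamma-b'+3d$ and $r=c+b'$. Apply Lemma 2(ii) to $(b',\ell,r,\kappa_1)$ with $X=[\gamma-b',\gamma-b'+2d]$.

In Steps 1 to 3, $\lambda_0$ and $\lambda_1$ are arbitrary probability measures on $X$. Let $h_i,g_i$ be the measures supplied by the lemma, and put
$$\tilde\lambda_i=\lambda_i-g_i,\qquad\Delta_i=\tilde\lambda_i-h_i.$$
Each $\Delta_i$ annihilates polynomials of degree at most $k$. In particular, $h_i(\mathbb R)=\tilde\lambda_i(\mathbb R)=1+O(L^{-\delta})$.

**Step 1: a background that absorbs large signed measures.** Let $M=\lfloor L/\log^2L\rfloor$. For each nonzero node $u\in[-b',b']$, draw an independent count $M_u$ uniformly from $\{1,\dots,M\}$. Let $V\in\mathbb R^{L-2}$ contain $M_u$ copies of each such $u$, and zeros otherwise. It has $O(L/\log L)$ nonzero entries.

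Let $K_{x,u}$ be the law of $(y,\theta)$ when $\theta$ is a uniformly random permutation of $(x,u,V)$ and $y$ is the position to which the first entry moves. For signed measures, write
$$K[\lambda,h]=\iint K_{x,u}\,\lambda(dx)\,h(du).$$
We use two facts.

- The $\theta$-marginals of $K[\lambda,h]$ and $K[h,\lambda]$ coincide.
- For every node $u\in[-b',b']$, we have $\|K_{x,u}-K_{x,0}\|\le2/M$, because replacing $0$ by $u$ shifts one uniform count by one.

Set
$$\mathcal E_0=K[\tilde\lambda_0,h_1]-K[\lambda_0,\delta_0],\qquad \mathcal E_1=K[\tilde\lambda_1,h_0]-K[\lambda_1,\delta_0].$$
By the second fact,
$$\|\mathcal E_i\|\le\frac{2\|\tilde\lambda_i\|\,\|h_{1-i}\|}{M}+\|h_{1-i}(\mathbb R)\tilde\lambda_i-\lambda_i\|=O(L^{-\delta}\log^2L).$$

**Step 2: two probability laws.** Both $\mathcal E_0$ and $\mathcal E_1$ have total mass $h_0(\mathbb R)h_1(\mathbb R)-1$. Writing $\mathcal E_i^\pm$ for the positive and negative parts, the measures $\mathcal E_0^++\mathcal E_1^-$ and $\mathcal E_1^++\mathcal E_0^-$ therefore have the same mass $\eta_L=o(1)$. Define the probability laws
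$$P_i=\frac{K[\lambda_i,\delta_0]+\mathcal E_i^++\mathcal E_{1-i}^-}{1+\eta_L},\qquad i=0,1. \tag{4}$$
They are invariant under relabeling the classes, and $\|P_i-K[\lambda_i,\delta_0]\|\to0$. Under each of them, $\theta_y\in X\cup[\ell,r]$, the other coordinates lie in $[-b',b']$, and only $O(L/\log L)$ coordinates are nonzero.

**Step 3: the logits are almost indistinguishable.** By (4),
$$(1+\eta_L)(P_0-P_1)=K[\Delta_0,h_1]-K[\Delta_1,h_0]+\big(K[h_0,h_1]-K[h_1,h_0]\big).$$
The last bracket vanishes once the label is dropped, by the first fact in Step 1.

The measure that $K[\lambda,h]$ induces on $z$ is the image of $(\lambda*\varphi)\otimes(h*\varphi)$ under a fixed Markov kernel, which appends a noisy copy of $V$ and permutes. By Cauchy–Schwarz, applying a Markov kernel to a signed density $f$ and a positive density $f_0$ cannot increase $\int f^2/f_0$.

Let $P_i^z$ be the law of $z$ under $P_i$. Using $(1+\eta_L)P_1\ge K[\lambda_1,\delta_0]$, and then Lemma 1(ii) with $D=k+1$ and with $D=0$, we obtain
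$$\chi^2(P_0^z\,\|\,P_1^z)\le2\sum_{i=0}^1\int\frac{(\Delta_i*\varphi)^2}{\lambda_1*\varphi}\int\frac{(h_{1-i}*\varphi)^2}{\varphi}\le\frac{L^2C^k}{k!}=L^{-(\kappa_1-o(1))\log\log L}. \tag{5}$$
Since $\kappa<\kappa_1$, the right side is $o(1/n)$. Hence the laws of $n+1$ independent logit vectors have total variation distance $o(1)$.

**Step 4: embedding in the model.** Let $w=\mathbb P[A\le\gamma+d]>0$. Take $\lambda_0$ and $\lambda_1$ to be the laws of $A-b'$ and $A-b'+d$, given $A\le\gamma+d$. If $w<1$, let $\lambda_2$ be the law of $A$ given $A>\gamma+d$. Define
$$\mathcal Q_i=wP_i+(1-w)K[\lambda_2,\delta_0],\qquad\nu_i=w\lambda_i+(1-w)\lambda_2.$$
By convexity, (5) also bounds $\chi^2(\mathcal Q_0^z\|\mathcal Q_1^z)$.

Under $\mathcal Q_i$, the label is uniform and independent of $\theta_y$, by invariance under relabeling. The law of $\theta_y$ is supported on $[\gamma-b',c+b']$ and is within $o(1)$ of $\nu_i$ in total variation. Draw $A$ given $\theta_y$ by the coupling of Lemma 3, and set $S=\theta-Ae_y$. Then $A\sim U[\gamma,c]$ is independent of $y$. Moreover, $\max_j|S_j|\le b'+o(1)$ and $|\bar S|=O(1/\log L)$ almost surely. Thus $\mathcal Q_i\in\mathfrak Q_L$ for large $L$.

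**Step 5: the thresholds differ.** The entries of $\theta$ are bounded and all but $o(L)$ vanish, so $L^{-1}\sum_je^{z_j}\to e^{\sigma^2/2}$ in probability. Let $\Psi_i$ be the distribution function of $\nu_i*\varphi$, which is Lipschitz and does not depend on $L$. Uniformly in $\tau$,
$$\mathrm{mis}_{\mathcal Q_i}(\tau)=\Psi_i(t_\tau)+o(1),\qquad t_\tau=\log((1-\tau)L)+\sigma^2/2. \tag{6}$$

We have $\Psi_0>\Psi_1$ everywhere. Choose $t_0$ with $\Psi_0(t_0)+\Psi_1(t_0)=2\alpha$, and put $\epsilon_0=\Psi_0(t_0)-\alpha>0$. If $t_{\hat\tau}\ge t_0$, the gap on $\mathcal Q_0$ is at least $\epsilon_0-o(1)$. Otherwise the same holds on $\mathcal Q_1$. By (5), the probabilities of the event $t_{\hat\tau}\ge t_0$ under the two targets differ by $o(1)$. Hence $\liminf R(n,L)\ge\epsilon_0/2$. $\square$

### B.2 The upper bound

Choose $\kappa_1\in(\kappa^*,\kappa)$ and $b'\in(b,\gamma/2)$ with $\kappa_1J(b',\gamma-b',c+b')>1$. Let $p$ be the polynomial of Lemma 2(i), with $k=\lceil\kappa_1\log L\rceil$. All bounds below are uniform over $\mathfrak Q_L$ and $t$.

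**Step 1: bias.** We have
$$\mu_y=A+\tfrac L{L-1}(S_y-\bar S),\qquad \mu_j=-\tfrac A{L-1}+\tfrac L{L-1}(S_j-\bar S)\quad(j\ne y).$$
For large $L$, therefore, $\mu_y\in[\gamma-b',c+b']$ and $\mu_j\in[-b',b']$ for $j\neq y$. Conditional independence of $v_j$ and $W_j$ gives
$$\mathbb Ef_t=\mathbb E\sum_jp(\mu_j)\beta_j,\qquad\beta_j=\sum_i\Phi\big((t+W_j-x_i)/\sigma_L\big)B_i(\mu_j)\in[0,1].$$
The wrong classes contribute at most $L^{-\delta}$ in absolute value. For the true class, $|p(\mu_y)-1|\le L^{-\delta}$. Bernstein approximation of a Lipschitz function has error $O(m^{-1/2})$, so $\beta_y$ is this close to the integrand in (2). Hence $|\mathbb Ef_t-F(t)|=o(1)$.

**Step 2: variance.** The polynomial $pB_i$ has degree at most $k+m$ and is bounded by one on $[-b',b']$. By Lemma 1(i),
$$\mathbb Ef_t^2\le L^2(m+1)^2C^{k+m+1}(k+m)!=L^{(\kappa_1+o(1))\log\log L}.$$
The grid has $2L^2+1$ points and $\kappa>\kappa_1$. Summing the standard deviations of $\hat F(t)$ over the grid and adding the bias gives $\mathbb E\max_t|\hat F(t)-F(t)|\to0$.

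**Step 3: the grid.** We have $0\le W_y\le\log L+2\max_j|z_j-\bar z|$, so $\mathbb EW_y=O(\log L)$. By (2), $F(-L)\to0$, $F(L)\to1$, and $F$ is $C$-Lipschitz. Some grid point therefore has $|F(t)-\alpha|=O(1/L)$. It follows that
$$\mathbb E|F(\hat t)-\alpha|\le O(1/L)+2\,\mathbb E\max_t|\hat F(t)-F(t)|\to0.\qquad\square$$

## C Proof of Theorem 2

Choose $\kappa_1>\kappa$ and $b'\in(s,b)$ with $\kappa_1\operatorname{arccosh}((c+b')/b')<1$. Let $\lambda_0$ and $\lambda_1$ be the laws of $A-s$ and $A+s$. Repeat Steps 1 to 3 of Appendix B.1 with Lemma 2(iii) and $X=[b',c+b']$. Set $\mathcal Q^-=P_0$ and $\mathcal Q^+=P_1$.

Since $g_i=0$, the measure $\mathcal E_i$ is the product of $\lambda_i$, for $\theta_y$, and a signed measure for the label and the other coordinates. Its positive and negative parts have the same product form. Thus each $P_i$ is a mixture of laws under which $\theta_y=A-s$ or $\theta_y=A+s$, with $A$ independent of the rest. So $A$ is independent of $(y,S)$. Since $\max_j|S_j|\le b'$ and $\bar S=o(1)$, both laws belong to $\mathfrak Q_L$ for large $L$.

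**Parts (a) and (b).** Part (a) follows from (5). As in (6), the miscoverage on $\mathcal Q^\pm$ is $\Psi(t_\tau\mp s)+o(1)$. Exact calibration on $\mathcal Q^+$ therefore gives $t_\tau=q+s+o(1)$, which yields the stated coverage on $\mathcal Q^-$. All but $o(L)$ logits are $\mathcal N(0,\sigma^2)$, which yields the set size.

**Part (c).** Consider the target $\mathcal Q^-$, and replace the law of the test example by $K[\lambda_0,\delta_0]$. This changes the coverage and $\mathbb E|\hat{\mathcal C}|/L$ by $o(1)$.

Given the positions and values of the nonzero wrong-class entries of $\theta$, the label is uniform on the remaining set $\mathcal I$, which has size $(1-o(1))L$. Let $\mathbb P_*$ be the law under which the test logits in $\mathcal I$ are instead independent $\mathcal N(0,\sigma^2)$ variables, and let $j_*$ be an independent uniform element of $\mathcal I$.

The ratio $\Lambda=(\lambda_0*\varphi)/\varphi$ is increasing, since $A-s>0$. The coverage equals $\mathbb E_*[\Lambda(z_{j_*})\mathbf 1\{j_*\in\hat{\mathcal C}\}]$, and $\mathbb E_*[\Lambda(z_{j_*})\mathbf 1\{z_{j_*}\ge q-s\}]=1-\alpha$. Taking expectations in the Neyman–Pearson inequality
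$$\big(\Lambda(z_{j_*})-\Lambda(q-s)\big)\big(\mathbf 1\{j_*\in\hat{\mathcal C}\}-\mathbf 1\{z_{j_*}\ge q-s\}\big)\le0$$
gives $\mathbb P_*[j_*\in\hat{\mathcal C}]\ge\bar\Phi((q-s)/\sigma)-o(1)$. The same lower bound follows for $\mathbb E_*|\hat{\mathcal C}|/L$.

The density of the actual test logits with respect to $\mathbb P_*$ is $|\mathcal I|^{-1}\sum_{j\in\mathcal I}\Lambda(z_j)$, which has mean one and variance $O(1/L)$. The size bound therefore holds under $\mathcal Q^-$. By (a), it also holds under $\mathcal Q^+$.

**Part (d).** On every target, $z_y-\bar z\ge A-b+\sigma G_y-c/L-\sigma\bar G$, which gives the coverage. On $\mathcal Q^+$, we have $\bar z\to0$ in probability, which gives the size. $\square$

## D Proof of Theorem 3

Let $y'$ be the wrong label and $a=(\gamma+c)/2$. The margin $z_y-z_{y'}$ equals $T+\sqrt2\sigma N$, where
$$T=A+S_y-S_{y'}\in[a(1-\rho),a(1+\rho)].$$
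The miscoverage at the log-odds threshold $t$ is $\mathbb E\psi_t(T)$, with $\psi_t(x)=\Phi((t-x)/(\sqrt2\sigma))$. Define
$$x_\rho(\zeta)=a\sqrt{1+\rho\zeta}\,\sqrt{1+\rho/\zeta},\qquad\rho<|\zeta|<1/\rho.$$
This function is analytic and bounded. On the unit circle it ranges over $[a(1-\rho),a(1+\rho)]$, and
$$x_\rho(e^{i\vartheta})^2=a^2(1+\rho^2+2\rho\cos\vartheta). \tag{7}$$

**Step 1: the upper bound.** The entire function $\Phi$ is bounded on horizontal strips. Hence the $j$-th Laurent coefficient of $\psi_t\circ x_\rho$ is $O(\rho^{|j|})$, uniformly in $t$. Truncate the resulting cosine series at degree $k$. By (7), this gives an even polynomial $P_t$ of degree at most $2k$ that is within $C\rho^k$ of $\psi_t$ on the range of $T$.

The unbiased estimator of $P_t$ from Lemma 1(i) is also even, so it can be evaluated at the observed $z_1-z_2$. For $k=\lfloor(\frac12-\epsilon)\log n/\log\log n\rfloor$, its second moment is at most $n^{1-2\epsilon+o(1)}$.

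All possible $\alpha$-quantiles of the margin lie in a fixed interval. Choose the threshold as in Section 4, from a grid of mesh $\rho^k$ on that interval. The grid has $n^{o(1)}$ points, so
$$R(n,2)\le C\rho^k+n^{-\epsilon+o(1)}=O(\rho^k).$$
Letting $\epsilon\downarrow0$ proves the upper bound.

**Step 2: two targets.** Fix $b'\in(0,b)$ and put $\rho'=(c-\gamma+4b')/(c+\gamma)$. Fix $w\in(0,1]$ with $2b'+(c-\gamma)w\le2b$. Under $\mathcal Q_\pm$, draw $T$ independently of $y$ as follows. With probability $1-w$, draw it from $U[\gamma,c]$. Otherwise set $T=x_{\rho'}(e^{i\vartheta})$, where $\vartheta$ has density $(1\pm\cos k\vartheta)/(2\pi)$. By Lemma 3, both laws are realized in $\mathfrak Q_2$ with $S=(T-A)e_y$.

The observation $z_1-z_2$ has the law of $\varepsilon T+\sqrt2\sigma N$, with an independent uniform sign $\varepsilon$. By (7), the two laws of $\varepsilon T$ have the same moments of order less than $2k$. Lemma 1(ii) bounds the $\chi^2$-divergence of the observations by $C^k/(2k)!$. This is $o(1/n)$ for $k=\lceil(\frac12+\epsilon)\log n/\log\log n\rceil$.

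**Step 3: separation.** The average of the two margin laws does not depend on $k$. Let $t_0$ be its $\alpha$-quantile. The two miscoverages at $t_0$ are $\alpha\pm wa_k$, where $a_k$ is the $k$-th Laurent coefficient of $\psi_{t_0}\circ x_{\rho'}$.

Splitting the entire function $\psi_{t_0}$ into its even and odd parts gives
$$\psi_{t_0}(x_{\rho'}(\zeta))=f_1(\zeta)+\sqrt{1+\rho'\zeta}\,f_2(\zeta),$$
where $f_1$ and $f_2$ are analytic on $\rho'<|\zeta|<\infty$, and
$$f_2(-1/\rho')=a\sqrt{1-\rho'^2}\,\psi_{t_0}'(0)\ne0.$$
Following Darboux's method, expand $f_2$ to first order at $-1/\rho'$. The remainder, multiplied by the square root, is twice continuously differentiable on the circle $|\zeta|=1/\rho'$. Hence
$$a_k=\Big(f_2(-1/\rho')\tbinom{1/2}{k}+O(k^{-2})\Big)\rho'^k,\qquad\text{so}\qquad|a_k|\asymp k^{-3/2}\rho'^k.$$
The two-point argument in Step 5 of Appendix B.1 gives $R(n,2)\ge(\frac12-o(1))w|a_k|$. Letting $b'\uparrow b$ and $\epsilon\downarrow0$ proves the lower bound.

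**Step 4: independent features.** Take $w=1$ and $\rho'=2b/a$, and draw $S_y-S_{y'}=x_{\rho'}(e^{i\vartheta})-a$ independently of $(y,A)$. The margin is now $x_{\rho'}(e^{i\vartheta})$ plus the symmetric noise $A-a+\sqrt2\sigma N$. The extra noise cannot increase the divergence in Step 2. The distribution function of the total noise is entire and has a positive derivative on the real line, so Step 3 applies with it in place of the Gaussian one. $\square$
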